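# A tight trade-off between degree and balancedness for matroid contention resolution schemes

Claude

*Autonomous unpublished manuscript*

## Abstract

Contention resolution schemes (CR schemes) are a basic rounding tool in constrained submodular maximization. Given a point $x$ of a matroid polytope and a random set $A$ drawn from $x$, such a scheme discards elements of $A$ until the rest is independent. It is $c$-balanced if each drawn element survives with probability at least $c$.

For uniform matroids, partition matroids and matroids with disjoint circuits, optimal schemes are known in which the probability of keeping an element of $A$ is a polynomial or rational function of degree one in $x$. It has been suggested that formulas of this kind might extend to other matroids.

We determine how far they extend in the worst case, up to constant factors. Let $L=n/(d+1)\ge 16$. The best balancedness that schemes of degree $d$, polynomial or rational, can guarantee on all matroids with $n$ elements is $\Theta(\log\log L/\log L)$. This holds although the coefficients may depend arbitrarily on the matroid and on $A$. A constant guarantee therefore requires degree $\Omega(n)$, and degree $n^{0.99}$ gains only a constant factor over ignoring $x$. For polynomials, the hard matroids are explicit and binary. For general matroids, a constant guarantee also requires arithmetic circuits of size $2^{\Omega(n)}$. Conversely, degree $O_\varepsilon(n)$ suffices for balancedness $1-1/\mathrm e-\varepsilon$.

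## 1 Introduction

### 1.1 Contention resolution schemes

A common way to maximize a submodular function under constraints is to solve a continuous relaxation and round the solution. Chekuri, Vondrák and Zenklusen [3] introduced CR schemes for the rounding step.

Let $\mathcal M=(N,\mathcal I)$ be a matroid with rank function $r$ and polytope
$$P_{\mathcal I}=\{x\in\mathbb R^N_{\ge0}\mid x(S)\le r(S)\ \ \forall S\subseteq N\}.$$
The random set $R(x)$ contains each $e\in N$ independently with probability $x_e$.

**Definition 1.1 ([3]).** A *CR scheme* $\pi$ assigns to every $x\in P_{\mathcal I}$ and $A\subseteq\operatorname{supp}(x)$ a random independent set $\pi_x(A)\subseteq A$. It is *$c$-balanced* if $\mathbb P[e\in\pi_x(R(x))]\ge c\,x_e$ for all $x$ and $e$.

Every matroid has a $(1-1/\mathrm e)$-balanced scheme [3]. The best balancedness for a given matroid is the infimum of $\mathbb E[r(R(x))]/x(N)$ over non-zero $x\in P_{\mathcal I}$ [3, 10].

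### 1.2 The degree of a scheme

**Definition 1.2.** For $e\in A\subseteq N$, the *retention probability* is the function
$$p_{A,e}(x):=\mathbb P[e\in\pi_x(A)]$$
on the convex set $P_A:=\{x\in P_{\mathcal I}\mid A\subseteq\operatorname{supp}(x)\}$. A scheme has *polynomial degree $d$* if every $p_{A,e}$ is a polynomial of total degree at most $d$. It has *rational degree $d$* if every $p_{A,e}$ is a quotient of two such polynomials, with a denominator that does not vanish on $P_A$.

Each triple $(\mathcal M,A,e)$ may have its own formula, and the cost of finding it is not counted. *Oblivious* schemes, which ignore $x$, have degree zero.

The definition is modelled on the optimal schemes of the thesis [12], whose main result also appears in [11].

**Example 1.1.** For the uniform matroid of rank $k$ and $|A|>k$, the scheme of [11, 12] has
$$p_{A,e}(x)=\frac{k-x_e}{|A|}+\frac{x(A\setminus e)}{|A|(|A|-1)}.$$
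This scheme and its extension to partition matroids have polynomial degree one.

**Example 1.2.** For a matroid with disjoint circuits, the scheme of [12] has $p_{A,e}(x)=1-x_e/x(C)$ if $e$ lies in a circuit $C\subseteq A$, and $p_{A,e}=1$ otherwise. It has rational degree one.

### 1.3 An introductory example

Polynomials already miss the optimum in rank two. Take the graphic matroid of a triangle and replace two of its edges by parallel classes $E_1,E_2$ of size three. Call the third edge $f$.

**Proposition 1.1.** *This matroid has a $19/27$-balanced CR scheme, but no such scheme has finite polynomial degree.*

*Proof.* Let $\alpha_i=x(E_i)\le1$, $z=x_f\le 2-\alpha_1-\alpha_2$ and $h_i=\mathbb P[R(x)\cap E_i\ne\emptyset]$. The expected rank is $h_1+h_2+z-h_1h_2z$, which is non-decreasing in each $h_i$. By the arithmetic-geometric mean inequality we may take $h_i=1-(1-\alpha_i/3)^3$. Then
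$$27\,\mathbb E[r(R(x))]-19\,x(N)=\sum_i\alpha_i(1-\alpha_i)(8-\alpha_i)-(27h_1h_2-8)z.$$
Say $\alpha_1\le\alpha_2$. The sum is at least $7\alpha_1z$, while $27h_1h_2-8\le19h_1-8\le19\alpha_1-5\alpha_1^2-8\le7\alpha_1$. This proves existence.

Now suppose that a $19/27$-balanced scheme is polynomial. For $0<z<1$, put $1/3$ on $E_1$, $(1-z)/3$ on $E_2$ and $z$ on $f$. Since $h_1=19/27$, the scheme must keep an element of $E_1$ whenever $A$ meets $E_1$. Letting $z\to0$ gives $\sum_{e\in A\cap E_1}p_{A,e}(x^0)=1$ at the limit point $x^0$.

The same argument applies to $E_2$ and has the same limit point. As the rank is two, $p_{A,f}(x^0)=0$ whenever $A$ meets both classes. For small $z$, a drawn $f$ is thus kept with probability at most $1-(19/27)^2+o(1)<19/27$. ∎

### 1.4 Known results and our contributions

The thesis [12] ends by proposing that its explicit formulas be tried on other matroids. The closest known obstruction is due to Fu et al. [6]. They show that graphic and transversal matroids have no constant-balanced scheme that is oblivious or sees only $O(1)$ samples of $R(x)$. For oblivious schemes their proof gives the bound $O(\log\log n/\log n)$. A logarithmic number of samples is necessary and nearly sufficient for a constant guarantee [5, 7]. Optimal sample-based schemes for uniform matroids are studied in [4].

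These lower bounds rely on the scheme not knowing $x$. They do not apply to Examples 1.1 and 1.2, which read $x$ exactly. We know of no earlier lower bound for schemes of positive degree.

Write $\Gamma(L):=\ln\ln L/\ln L$. Our main result is the following.

**Theorem 1.1.** *There are absolute constants $c_1,c_2>0$ such that the following holds for all integers $n$ and $d\ge0$ with $L:=n/(d+1)\ge16$.*

1. *On some binary matroid with $n$ elements, every scheme of polynomial degree $d$ has balancedness at most $c_2\Gamma(L)$.*
2. *On some matroid with $n$ elements, every scheme of rational degree $d$ has balancedness at most $c_2\Gamma(L)$.*
3. *Every matroid with $n$ elements has a $c_1\Gamma(L)$-balanced scheme of polynomial degree $d$.*

The three parts are proved in Sections 2, 3 and 4. Along the way we obtain a weaker degree bound for graphic matroids (Theorem 2.2), an exponential bound for circuits (Corollary 3.1), and nearly $(1-1/\mathrm e)$-balanced schemes of linear degree (Theorem 4.1). The hardness results hold for all schemes, monotone or not. We make no claim of monotonicity or efficiency for the schemes of Section 4.

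## 2 A degree lower bound for binary matroids

In Sections 2 and 3, $K\ge2^9$ is a power of two that exceeds a sufficiently large absolute constant. We set
$$q:=K^{10},\qquad b:=q^{3K}.$$

**Theorem 2.1.** *If $n\ge K^{32K}(d+1)$, then on some binary matroid with $n$ elements, every $c$-balanced scheme of polynomial degree $d$ has $c\le4/K$.*

This implies Theorem 1.1(1). For large $L$, the largest permitted $K$ is $\Omega(1/\Gamma(L))$, and for bounded $L$ the claim is trivial.

### 2.1 Outline of the proof

As in [6], we hide a group of elements with large $x$-mass among many groups with small mass. Some light groups look heavy by chance, so $A$ does not reveal the heavy one. A formula can still find it by reading $x$.

We therefore hide one heavy group in each of $\ell$ blocks, and link the blocks by a code. The drawn heavy elements have small rank when they are mostly covered by a few codewords, and the scheme must then discard most of them. A polynomial of small degree cannot tell codewords from random words, so it also discards most of them in the typical case.

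### 2.2 The construction

Let $\mathcal B$ be a matroid on $[\ell]\times[q]$. We call $\mathcal B$ *admissible* if its polytope contains the constant vector $K/q$. A *word* $w\in[q]^\ell$ is identified with the set $\{(i,w_i)\mid i\in[\ell]\}$. It is *thin* if $r_{\mathcal B}(w)\le\ell/K$.

Our ground set is $[\ell]\times[b]\times[q]$. The elements with first coordinate $i$ form a *block*, and each set $\{(i,v)\}\times[q]$ is a *star*. The *projection* of $(i,v,y)$ is $(i,y)$.

**Definition 2.1.** A matroid $\mathcal M$ on this ground set is a *cover* of $\mathcal B$ if it has two properties.

- If $I$ projects injectively onto an independent set of $\mathcal B$, then adding at most one element from each star disjoint from $I$ gives an independent set of $\mathcal M$.
- The rank of any set is at most the number of stars it meets plus the $\mathcal B$-rank of its projection.

Every $\mathcal B$ has a cover. Replace each $(i,y)$ by the $b$ parallel elements $(i,v,y)$, and take the matroid union with the partition matroid that allows one element per star. If $\mathcal B$ is represented by binary vectors $a_{i,y}$, then the vectors $(\mathbf 1_{(i,v)},a_{i,y})$ represent a binary cover. To reach exactly $n$ elements we add loops, on which all our points are zero.

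For $u\in[b]^\ell$, call the stars $(i,u_i)$ *heavy* and let $N_u$ be their union. Let $x^u$ equal $K/q$ on $N_u$ and $1/q$ on all other stars.

If $\mathcal M$ covers an admissible matroid, then $x^u\in P_{\mathcal I}$. Indeed, take a random independent set of $\mathcal B$ with marginals $K/q$, place it in the heavy stars, and add a uniformly random element of every other star.

For a $c$-balanced scheme on $\mathcal M$, define
$$\Phi(A,u):=\sum_{e\in A\cap N_u}p_{A,e}(x^u).$$
If $U$ is uniform on $[b]^\ell$ and $A=R(x^U)$, then
$$\mathbb E[\Phi(A,U)]\ge cK\ell.\tag{2.1}$$

For an array $w\in[q]^{\ell\times2K}$, let $\Delta(A,u,w)$ count the elements $(i,u_i,y)\in A$ for which $y$ does not occur in row $i$ of $w$. If all $2K$ columns of $w$ are thin, then for *every* $A$ and $u$,
$$\Phi(A,u)\le r(A\cap N_u)\le\ell+2K\cdot\frac{\ell}{K}+\Delta(A,u,w)=3\ell+\Delta(A,u,w).\tag{2.2}$$

### 2.3 Hiding the heavy stars

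**Lemma 2.1.** *The pair $(U,A)$ can be coupled with a random array $W\in[q]^{\ell\times 2K}$ so that:*

- *the triples $(U_i,A_i,W_i)$ are independent over $i$, where $A_i$ is the part of $A$ in block $i$ and $W_i$ is row $i$;*
- *$W$ is uniform and independent of $A$;*
- $\mathbb E[\Delta(A,U,W)]\le\ell$.

*Proof.* We treat each block separately. Let $\lambda$ and $\nu$ be the laws of the random subsets of $[q]$ with inclusion probabilities $1/q$ and $K/q$. Let $T\sim\nu$ be the set drawn in the heavy star. By Chernoff's bound, $\mathbb P[|T|>2K]\le\mathrm e^{-K/3}$.

View $A_i$ as a sequence $(T_1,\dots,T_b)$ of subsets of $[q]$. Given $T=\tau$, its density with respect to $\lambda^{\otimes b}$ is
$$\frac{|\{v\mid T_v=\tau\}|}{b\,\lambda(\tau)}.$$
Under $\lambda^{\otimes b}$, this has mean one and variance at most $1/(b\lambda(\tau))$. If $|\tau|\le2K$, then $\lambda(\tau)\ge q^{-2K}/4$, so the two laws are within total variation distance $q^{-K/2}$.

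Hence the law of $(T,A_i)$ is within $\delta:=q^{-K/2}+\mathrm e^{-K/3}$ of $\nu\otimes\lambda^{\otimes b}$. It is therefore within $2\delta$ of the product of its own marginals. A maximal coupling, conditional on $A_i$, gives a set $T'\sim\nu$ that is independent of $A_i$ and satisfies $\mathbb P[T'\ne T]\le2\delta$.

We obtain $W_i$ from $T'$ and fresh randomness. List $T'$ in random order, followed by its complement in random order. This is a uniformly random ordering of $[q]$. Its first $2K$ entries can be coupled with a uniform $W_i\in[q]^{2K}$ so that the two differ with probability at most $2K^2/q$.

The expected number of elements of $T$ missing from $W_i$ is then at most
$$2q\delta+q\,\mathrm e^{-K/3}+4K^3/q\le1.\qquad∎$$

### 2.4 A binary matroid with thin codewords

The next construction borrows the interpolation step of list decoding [13, 14].

**Lemma 2.2.** *For some $\ell$ with $d+1\le\ell\le q(d+1)$, there are an admissible binary matroid on $[\ell]\times[q]$ and a distribution on its thin words under which any $d+1$ coordinates are independent and uniform.*

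*Proof.* Identify $[q]$ with $\mathbb F_q$ and let $\sigma=\sqrt q=K^5$. Let $\gamma$ be the least power $\sigma^h\ge d+1$ with $h\ge1$, and put $\ell=(\sigma-1)\gamma$.

Garcia and Stichtenoth [8] construct a function field over $\mathbb F_q$ with genus at most $\sigma^h$ and more than $(\sigma-1)\sigma^h$ rational places. Fix distinct rational places $Q_\infty,Q_1,\dots,Q_\ell$. Let $\mathcal L(t)$ be the space of functions with pole order at most $t$ at $Q_\infty$ and no other pole. We use three standard facts, the last of which follows from the Riemann–Roch theorem.

- The dimension of $\mathcal L(t)$ is at most $t+1$.
- $\mathcal L(t)\mathcal L(t')\subseteq\mathcal L(t+t')$.
- If $t\ge2\gamma+j$, then evaluating $\mathcal L(t)$ at any $j$ of the places $Q_i$ maps onto $\mathbb F_q^j$.

Let $V$ be the space of polynomials $G(Y)=\sum_{j<K^3}g_jY^j$ with coefficients in $\mathcal L((K^3+2)\gamma)$. Define $a_{i,y}\in V^*$ by
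$$a_{i,y}(G)=\sum_j g_j(Q_i)\,y^j.$$
Let $\mathcal B$ be the matroid of these vectors, with $V^*$ regarded as a space over $\mathbb F_2$.

Choose $K^3\gamma$ indices $i$, and $K^3$ symbols $y$ for each of them. By the third fact and polynomial interpolation, the corresponding values $a_{i,y}(G)$ can be prescribed arbitrarily. These vectors are thus independent over $\mathbb F_q$, and hence over $\mathbb F_2$. A uniformly random choice contains each element with probability
$$\frac{K^3\gamma}{\ell}\cdot\frac{K^3}{q}\ge\frac Kq.$$
Since the polytope is down-closed, $\mathcal B$ is admissible.

Now pick $f\in\mathcal L(3\gamma)$ uniformly and set $w_i=f(Q_i)$. Any $\gamma\ge d+1$ coordinates of $w$ are independent and uniform. Each functional $a_{i,w_i}$ factors through the linear map
$$G\mapsto G(f)\in\mathcal L((4K^3-1)\gamma).$$
Together they span an $\mathbb F_q$-space of dimension at most $4K^3\gamma$. As $K\ge2^9$, we get $r_{\mathcal B}(w)\le4K^3\gamma\log_2q\le\ell/K$. ∎

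### 2.5 Proof of Theorem 2.1

Let $\mathcal M$ be a binary cover of the matroid in Lemma 2.2. Before adding loops it has $\ell bq\le K^{32K}(d+1)$ elements. Take $(U,A,W)$ from Lemma 2.1.

Let $\widetilde W$ be an array, independent of $A$, whose columns are independent thin words drawn as in Lemma 2.2. Independently for each $i$, draw $\widetilde U_i$ from the conditional law of $U_i$ given $A_i$ and $W_i=\widetilde W_i$. Given $A$, any $d+1$ of the pairs $(\widetilde U_i,\widetilde W_i)$ have the same joint law as the corresponding pairs $(U_i,W_i)$.

Fix $A$. A monomial of degree at most $d$ in $x^u$ depends on at most $d$ coordinates of $u$, and the condition $e\in N_u$ depends on one more. So $\Phi(A,\cdot)$ is a sum of functions of at most $d+1$ coordinates each. Similarly, $\Delta(A,\cdot,\cdot)$ is a sum of functions of one pair each. By (2.1) and (2.2),
$$cK\ell\le\mathbb E[\Phi(A,U)]=\mathbb E[\Phi(A,\widetilde U)]\le3\ell+\mathbb E[\Delta(A,\widetilde U,\widetilde W)]=3\ell+\mathbb E[\Delta(A,U,W)]\le4\ell.\qquad∎$$

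*Remark.* We only used that $p_{A,e}$ is a sum of functions of $d$ coordinates each. The theorem therefore also covers schemes in which the fate of each element is decided by a randomized algorithm that knows $\mathcal M$ and $A$ and adaptively reads $d$ coordinates of $x$.

### 2.6 Applications to graphic matroids

For graphs we combine the instance of [6] with Markov's inequality for polynomials. It states that a polynomial of degree $d$ mapping $[0,1]$ into $[0,a]$ has derivative at most $d^2a$ in absolute value on $[0,1]$.

**Theorem 2.2.** *On a complete graph with at least $K^{3K}(d+1)^2$ vertices, every $c$-balanced scheme of polynomial degree $d$ has $c\le4/K$.*

*Proof.* Let $m=K^2(d+1)^2$. We work in a complete bipartite subgraph with sides of sizes $m$ and $K^{2K}m$. For $v$ on the large side, let $S_v$ be its set of $m$ edges. Let $x^{v,t}$ equal $t\in(0,1]$ on $S_v$ and $1/m$ on the rest of the subgraph. This point is feasible, because $S_v$ together with one edge of every other $S_{v'}$ is a forest. Put
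$$\varphi_{A,v}(t)=\sum_{e\in A\cap S_v}p_{A,e}(x^{v,t}).$$
Markov's inequality gives $\varphi_{A,v}(K/m)\le\varphi_{A,v}(1/m)+|A\cap S_v|/K$.

The point $x^0=x^{v,1/m}$ does not depend on $v$, and any $j$ of the sets $S_v$ have joint rank at most $j+m$. Hence the numbers $\psi_v(A)=\max\{0,\varphi_{A,v}(1/m)-1\}$ sum to at most $m$. Choose $v$ with $\mathbb E[\psi_v(R(x^0))]\le K^{-2K}$.

Let $A=R(x^{v,K/m})$ and $X=|A\cap S_v|$. Each outcome with $X\le2K$ is at most $K^{2K}$ times as likely as it is under $R(x^0)$. Therefore
$$cK\le\mathbb E[\varphi_{A,v}(K/m)]\le\frac{\mathbb E[X]}K+1+K^{2K}\,\mathbb E[\psi_v(R(x^0))]+\mathbb E[X\mathbf 1_{X>2K}].$$
The last term is at most $K\mathrm e^{-K/3}$, so each of the four terms is at most one. ∎

## 3 A lower bound for rational functions and circuits

### 3.1 The general statement

Limited independence is tailored to polynomials. For other formulas we use a random code, and all that matters is a VC dimension. Recall that the VC dimension of a set family is the largest size of a set on which the family induces every subset.

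**Definition 3.1.** A family $\mathcal H$ of subsets of $\mathbb R^n$ *describes* a scheme if, for all $e\in A$ and $t\in[0,1]$, the set $\{x\in P_A\mid p_{A,e}(x)>t\}$ equals $H\cap P_A$ for some $H\in\mathcal H$.

**Theorem 3.1.** *Let $\kappa\ge1$ and $n\ge K^{32K}\kappa$. For every family $\mathcal H$ of subsets of $\mathbb R^n$ with VC dimension at most $2^\kappa$, there is a matroid with $n$ elements on which every $c$-balanced scheme described by $\mathcal H$ has $c\le7/K$.*

*Proof that Theorem 3.1 implies Theorem 1.1(2).* Let $p_{A,e}=f/g$. Since $P_A$ is convex, we may assume that $g>0$ on it. Then $p_{A,e}>t$ is equivalent to $f-tg>0$. The positivity sets of polynomials of degree at most $d$ have VC dimension at most the number of monomials,
$$\binom{n+d}{d}\le(\mathrm e(L+1))^{d+1}.$$
With $\kappa=(d+1)\log_2(\mathrm e(L+1))$ and $L$ large, we have $n/\kappa\ge\sqrt L$. So we can take $K=\Omega(1/\Gamma(L))$. ∎

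### 3.2 A matroid with prescribed thin words

The matroid below is an instance of a construction of Balcan and Harvey [1]. We include the proof, since we also need admissibility.

**Lemma 3.1.** *Let $\ell=4K^3s$ for a positive integer $s$. Let $\mathcal W$ be a set of words, any two of which share fewer than $s$ elements. Then some admissible matroid makes every word of $\mathcal W$ thin.*

*Proof.* Put $\rho=\ell/K=4K^2s$. For $S\subseteq\mathcal W$, let $\overline S$ be the union of its words and let $g(S)=|\overline S|-|S|(\ell-\rho)$. If $|S|\le4K^2$, then
$$g(S)\ge|S|\rho-\binom{|S|}2s\ge\frac{|S|\rho}2.\tag{3.1}$$
Declare $I$ independent if $|I|\le K\ell$ and $|I\cap\overline S|\le g(S)$ whenever $|S|\le4K^2$. This family is non-empty and down-closed.

Fix an independent set $I$, and call $S$ *tight* if its constraint holds with equality. By (3.1), tight sets have size at most $2K^2$, so the union of two of them also carries a constraint. The slack $|\overline S\setminus I|-|S|(\ell-\rho)$ is submodular in $S$, so this union is tight. Hence there is a largest tight set $S_I$. If $|I|<K\ell$, any element outside $\overline{S_I}$ can be added to $I$.

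A larger independent set $I'$ satisfies $|I'\cap\overline{S_I}|\le|I\cap\overline{S_I}|$, so it has an element outside $I\cup\overline{S_I}$. This proves the exchange axiom. Every $w\in\mathcal W$ is thin because $g(\{w\})=\rho$.

Finally, let $x$ be the constant vector $K/q$, and let $I$ be a maximal independent subset of a set $X$. If $|I|=K\ell$, then $x(X)\le|I|$. Otherwise $X\setminus\overline{S_I}\subseteq I$. Each word has mass $K\ell/q\le\rho/2$, so (3.1) gives
$$x(X)\le g(S_I)+|X\setminus\overline{S_I}|=|I|.\qquad∎$$

### 3.3 Proof of Theorem 3.1

We use the uniform law of large numbers [15, Section 8.3]. For $J$ independent samples and a family of events of VC dimension at most $V\ge1$, the largest difference between empirical and true probability has expectation at most $C_0\sqrt{V/J}$. Here $C_0$ is an absolute constant.

Set $s=\lfloor n/(4K^3bq)\rfloor\ge K^2\kappa$, $\ell=4K^3s$ and $J=2^{10s}$. Each of $bq$, $C_0$, $2K$ and $2^\kappa$ is at most $2^s$.

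The law of $(U,A,W)$ in Lemma 2.1 does not depend on a matroid. Draw $A$, and then draw pairs $(U^1,W^1),\dots,(U^J,W^J)$ independently from the conditional law of $(U,W)$ given $A$. The arrays $W^j$ are uniform, mutually independent, and jointly independent of $A$. For each of the $\ell bq$ elements $e$, put
$$\xi_e=\sup_{H\in\mathcal H}\left|\,\mathbb P[e\in N_U,\ x^U\in H\mid A]-\frac1J\big|\{j\mid e\in N_{U^j},\ x^{U^j}\in H\}\big|\,\right|.$$
The events involved have VC dimension at most $2^\kappa$. Conditioning on $A$ gives $\mathbb E[\xi_e]\le C_0\sqrt{2^\kappa/J}\le1/(bq)$. Thus the non-negative variable
$$\Xi:=\sum_e\xi_e+\frac1J\sum_j\Delta(A,U^j,W^j)$$
has expectation at most $2\ell$.

Two independent uniform words share at least $s$ elements with probability at most
$$\binom\ell s q^{-s}\le(4\mathrm eK^3/q)^s\le2^{-50s}.$$
The arrays have $2KJ\le2^{11s}$ columns in total. With probability at least $1/2$, these columns satisfy the hypothesis of Lemma 3.1. We can therefore fix a value of $(W^1,\dots,W^J)$ that satisfies it, and conditional on which $\mathbb E[\Xi]\le4\ell$. This conditioning leaves the law of $A$ unchanged.

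Let $\mathcal M$ cover the matroid that Lemma 3.1 gives for these columns. Consider a $c$-balanced scheme described by $\mathcal H$. Writing $p_{A,e}=\int_0^1\mathbf 1[p_{A,e}>t]\,dt$ and applying (2.2), we obtain
$$\mathbb E[\Phi(A,U)\mid A]\le\frac1J\sum_j\Phi(A,U^j)+\sum_e\xi_e\le3\ell+\Xi.$$
Taking expectations with the arrays fixed and using (2.1) gives $cK\ell\le7\ell$. ∎

### 3.4 Applications to circuits

Consider circuits whose gates are coordinates of $x$, real constants, or the binary operations $+,-,\times,/$ and $\max$.

**Corollary 3.1.** *For every $c>0$ there is an $\varepsilon>0$ with the following property. For all large $n$, some matroid with $n$ elements has no $c$-balanced scheme in which each $p_{A,e}$ is computed by a circuit with at most $2^{\varepsilon n}$ gates.*

*Proof.* Goldberg and Jerrum [9] show that a family with $k$ real parameters, whose membership test uses $t$ arithmetic operations and comparisons, has VC dimension $O(kt)$. Each wiring of $z$ gates therefore gives superlevel sets of VC dimension $O(z^2)$. There are $(n+z)^{O(z)}$ wirings, so by Sauer's lemma their union has VC dimension polynomial in $n+z$. Apply Theorem 3.1 with $K>7/c$ and $\kappa=O(\log(n+z))$. ∎

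*Remark.* This is consistent with the efficient scheme of [3], which queries an independence oracle after it has seen $x$.

## 4 Optimality of the degree bounds

**Theorem 4.1.** *Let $0<\varepsilon<1/2$ and $1\le k\le n$. Every matroid with at most $n$ elements and rank at most $k$ has a $(1-1/\mathrm e-\varepsilon)$-balanced scheme of polynomial degree $O(\varepsilon^{-3}k\ln(n/(\varepsilon k)))$.*

The scheme builds a chain of flats from samples and randomizes the amount of sampling, two ideas used in [5, 7]. Passing to Poisson multiplicities follows [2]. The degree stays small because sampling from a flat costs degree proportional to its rank.

### 4.1 Dense flats

For $Y\in\mathbb Z^N_{\ge0}$ and $\theta>0$, let $D_\theta(Y)$ be the largest maximizer of the supermodular function $F\mapsto Y(F)-\theta r(F)$. These sets form the classical principal partition.

**Lemma 4.1.** *Let $D=D_\theta(Y)$.*

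1. *$D$ is a flat and $Y(D)\ge\theta r(D)$.*
2. *$Y(G)<\theta\,(r(G\cup D)-r(D))$ for every non-empty $G\subseteq N\setminus D$.*
3. *$D_\theta(Y')\subseteq D$ if $Y'\le Y$, and $D_{\theta+1}(Y+\mathbf 1_e)\subseteq D$ for every $e$.*

*Proof.* For the first two claims, compare $D$ with its closure, with $\emptyset$ and with $D\cup G$.

For the third, let $D'=D_{\theta'}(Y')$ be either of the two sets, and suppose that $G=D'\setminus D$ is non-empty. By the second claim, $h:=r(D'\cup D)-r(D)\ge1$. In both cases,
$$Y'(G)<\theta'h\le\theta'\,(r(D')-r(D'\cap D)).$$
So $D'\cap D$ has a larger objective value than $D'$, a contradiction. ∎

### 4.2 The CR scheme

Let $a=\lceil6/\varepsilon\rceil$ and set
$$\Lambda=\ln(8\mathrm e\,an/k),\qquad k_j=k/2^j,\qquad s_j=\lceil(2a+4)(j+1)^2\Lambda\rceil.$$
We write $\operatorname{Poi}(x)$ for a vector of independent Poisson variables with means $x_e$.

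**Algorithm 4.1.** The input is a point $x\in P_{\mathcal I}$ and a set $A\subseteq\operatorname{supp}(x)$.

1. Sample $X'\sim\operatorname{Poi}(x)$. For each $e\in A$, set $X_e=X'_e+1$ with probability $1/(X'_e+1)$. All other entries of $X$ are zero.
2. Set $F_0=N$. For $j=0,\dots,\lfloor\log_2k\rfloor$, do the following in $\mathcal M|F_j$, with all vectors restricted to $F_j$.
   - Pick $i\in\{0,\dots,s_j-1\}$ uniformly. Set $t=as_j+i$ and $\theta=(a+3)s_j-i$.
   - Sample $Y\sim\operatorname{Poi}(tx)$. Set $Z=Y+X$ and $G_j=D_\theta(Y)$.
   - Contract $D_\theta(Z)$ and replace each remaining element $f$ by $Z_f$ parallel copies. Mark a uniformly random set of $X_f$ copies of $f$, and retain each mark independently with probability $(t+1)/\theta$.
   - Apply a $(1-1/\mathrm e)$-balanced scheme at the constant point $1/\theta$ to the marked copies. Let $I_j$ be the set of elements with a selected copy.
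   - If $r(G_j)\le k_{j+1}$, set $F_{j+1}=G_j$. Otherwise level $j$ *fails*, and $F_{j+1}=\emptyset$.
3. Return $\bigcup_jI_j$.

The constant point $1/\theta$ is feasible by Lemma 4.1(2). The set $I_j\subseteq A$ is independent after contracting $D_\theta(Z)$, and all later sets lie in $G_j\subseteq D_\theta(Z)$. Hence the sets $I_j$ are disjoint and their union is independent.

*Proof of Theorem 4.1.* Let $A=R(x)$ and fix $e\in\operatorname{supp}(x)$. For $h\ge1$,
$$\mathbb P[X_e=h]=x_e\cdot\frac{\mathrm e^{-x_e}x_e^{h-1}}{(h-1)!}\cdot\frac1h.$$
So $X\sim\operatorname{Poi}(x)$. Moreover, $X$ is independent of the sets $F_j$, the indices $i$ and the samples $Y$.

*One level.* Condition on $F_j\ni e$ and on $i$. Given $Z$, each copy is initially marked independently with probability $1/(t+1)$, and so ends up marked with probability $1/\theta$. We use the Poisson identity $\mathbb E[Z_e\,\phi(Z)]=(t+1)x_e\,\mathbb E[\phi(Z+\mathbf 1_e)]$ and then Lemma 4.1(3):
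$$\frac{\mathbb P[e\in I_j]}{1-1/\mathrm e}\ge\frac{\mathbb E\big[Z_e\mathbf 1[e\notin D_\theta(Z)]\big]}{\theta}\ge\frac{a\,x_e}{a+3}\,\mathbb P[e\notin D_{\theta-1}(Z)].$$
The set $D_{\theta-1}(Z)$ has the law that $G_j$ would have for the index $i+1$. Shifting a uniform index by one changes a probability by at most $1/s_j$. Removing the conditioning, we get
$$\mathbb P[e\in I_j]\ge\Big(1-\frac1{\mathrm e}\Big)\frac{a\,x_e}{a+3}\Big(\mathbb P[e\in F_j\setminus G_j]-\frac1{s_j}\Big).\tag{4.1}$$

*Failures.* If level $j$ fails, some flat $F$ of rank $h>k_{j+1}$ has $Y(F)\ge(a+2)s_jh$. The mean of $Y(F)$ is at most $(a+1)s_jh$, so for a fixed flat this has probability at most $\exp(-s_jh/(2a+4))$. There are at most $\binom nh\le(\mathrm en/k_{j+1})^h$ flats of rank $h$. The probability of any failure is thus at most
$$\sum_{j\ge0}\sum_{h\ge1}\Big(\frac{4^{-j}}{4a}\Big)^h\le\frac1a.$$
If no level fails, the last set $F_{j+1}$ has rank zero, so $e\in F_j\setminus G_j$ for some $j$. Also $\sum_j1/s_j\le1/a$. Summing (4.1) gives balancedness at least $1-1/\mathrm e-5/a$.

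*The degree.* A *draw* from $F_j$ returns $f\in F_j$ with probability $x_f/k_j$, and nothing with the remaining probability. This is well defined because $x(F_j)\le r(F_j)\le k_j$. A Poisson number of draws with mean $tk_j$ produces $Y$, and $X'$ is produced in the same way. The algorithm uses $x$ nowhere else.

The total number of draws can be sampled in advance, independently of $x$ and $A$. Its mean is $\mu=O(a^2k\Lambda)$. We modify the algorithm to return $\emptyset$ if this number exceeds $a\mu$, which costs at most $1/a$ in balancedness. Each outcome of a draw has a probability that is affine in $x$. Every retention probability is therefore a polynomial of degree at most $a\mu$. ∎

### 4.3 Proof of Theorem 1.1(3)

By Theorem 4.1 with $\varepsilon=1/8$, there is a constant $C\ge1$ such that every restriction of rank at most $k$ has a $1/2$-balanced scheme of polynomial degree at most $C\sqrt{kn}$. Set $k=\lfloor d^2/(C^2n)\rfloor$, so that $n/(k+1)\le4C^2L^2$. Let $\theta\ge3$ be the least integer with
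$$(\theta/\mathrm e)^\theta\ge\frac{3\mathrm en}{k+1}.$$
Then $\theta=O(1/\Gamma(L))$.

**Algorithm 4.2.** Pick a uniformly random set $S\subseteq N$ and let $Y=\mathbf 1_{A\cap S}$. Follow one of two rules, each with probability $1/2$.

- Return a random independent subset of $(A\cap S)\setminus D_{\theta+1}(Y)$ that contains each of its elements with probability $1/(\theta+1)$. It exists by Lemma 4.1(2).
- Let $D=D_\theta(Y)$. If $1\le r(D)\le k$, apply the $1/2$-balanced scheme for $\mathcal M|(D\setminus S)$ to $A\cap(D\setminus S)$. Otherwise return $\emptyset$.

Only the call in the second rule uses $x$, so the polynomial degree is at most $d$.

Let $A=R(x)$ and condition on $e\in A$. The set $D^-=D_\theta(\mathbf 1_{(A\cap S)\setminus e})$ is independent of whether $e\in S$. We consider two cases.

- If $e\notin D^-$ and $e\in S$, then by Lemma 4.1(3) the first rule keeps $e$ with probability $1/(\theta+1)$.
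- If $e\in D^-$, $r(D^-)\le k$ and $e\notin S$, then $D=D^-$. Given $S$, the set $A\setminus S$ is independent of $D$, so the second rule keeps $e$ with probability at least $1/2$.

Hence $e$ is kept with probability at least $\mathbb P[r(D^-)\le k]/(4(\theta+1))$.

By Chernoff's bound, a flat of rank $h$ contains at least $\theta h$ elements of $A\setminus e$ with probability at most $(\mathrm e/\theta)^{\theta h}$. Lemma 4.1(1) now gives
$$\mathbb P[r(D^-)>k]\le\sum_{h>k}\binom nh\Big(\frac{\mathrm e}\theta\Big)^{\theta h}\le\sum_{h\ge1}3^{-h}=\frac12.$$
The scheme is therefore $1/(8(\theta+1))$-balanced. ∎

## 5 Conclusion and outlook

Formulas of degree one are optimal for the three classes of [12]. On general matroids, no polynomial or rational formula of sublinear degree has a constant guarantee, and the worst-case loss is $\Theta(\log\log L/\log L)$ throughout the range $L=n/(d+1)\ge16$. We have not tried to optimize the constants.

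Two questions remain open. The matroids of Section 3 are random and need not be representable, so we do not know whether rational schemes require linear degree on binary matroids. For the complete graph on $m$ vertices, Theorem 2.2 shows that constant balancedness requires polynomial degree $\Omega(\sqrt m)$, and we do not know the correct exponent.
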